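# Codimension and the Data Requirements of Feature Identification on Product Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterated diffusion map of Berry and Harlim identifies a feature on a product manifold by contracting the irrelevant factor. They asked whether the amount of data needed could depend only on the dimension of the feature. We show that for closed Riemannian products the answer turns on the codimension of the embedding. Consider a $d$-dimensional product embedded with $C^r$ bounds, $r\ge3$, and a feature of smoothness $\beta\ge1$ on an $n$-dimensional factor. We observe $N$ points of the manifold, drawn from a positive Lipschitz density, of which $L$ have exact labels. The error is measured at a new point, at a fixed high confidence level. In codimension two, if both factors have dimension at least two and $\beta\le r-1$, the minimax error is of order $L^{-\beta/n}$. In every higher codimension it is at least of order $N^{-(2r-1)/d}$, even when all points are labeled and the intrinsic geometry is known. For $d\ge3$ and ambient dimension at least $(d+2)(d+5)/2$, it is of order $L^{-\beta/n}+N^{-(r+1)/d}$. We also treat Gaussian label noise. The lower bounds come from exactly isometric deformations which translate a small patch of the manifold and fix everything outside a slightly larger patch.

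## 1. Introduction

A data set usually has many more degrees of freedom than the quantity we want to read from it. Suppose that the data lie on a $d$-dimensional manifold $\mathcal M\subset\mathbb R^m$ whose induced metric is a Riemannian product $\mathcal N\times\mathcal P$. Suppose also that a feature $\mathcal H$ depends only on the factor $\mathcal N$, which has dimension $n$. Following Berry and Harlim [1], we call $\mathcal M$ the data manifold, $\mathcal N$ the feature manifold and $\mathcal P$ the irrelevant manifold. The task is to learn $\mathcal H$ from training data and evaluate it at a new point.

The iterated diffusion map (IDM) of [1] approximates a flow which contracts $\mathcal P$. It needs a dense sample of all of $\mathcal M$. In their conclusion, Berry and Harlim propose extending it into regions where the data are sparse but the feature values are well represented, so that the data requirements would be governed by $n$ instead of $d$.

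There is a good geometric reason to expect this. The splitting of the tangent bundle of a product is parallel, so the metric determines how to continue the fibers across a gap in the data. However, a new point is given to us as a vector in $\mathbb R^m$, and we must still decide which point of the product it represents. We will show that the manifold can move inside a gap without any change of its metric. Intuitively, pleats around the edge of the gap take up a little material and pull the central patch sideways. The training data do not change, but the feature value at a given location does.

We measure this effect for closed products embedded with $C^r$ bounds, $r\ge3$, and features of smoothness $\beta\ge1$. There are $N$ sample points, $L$ of them labeled. If the projection onto $\mathcal N$ were known, the optimal error would be of order

$$
\varepsilon_L=\begin{cases}L^{-\beta/n}&\text{for exact labels,}\\ L^{-\beta/(2\beta+n)}&\text{for labels with Gaussian noise.}\end{cases}
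$$

Let $\mathcal E$ be the minimax error when the projection is unknown, for the model in Section 2.1. We prove the following, up to constants independent of $N$ and $L$.

| Ambient dimension | Further assumptions | Minimax error |
|---|---|---|
| $m=d+2$ | $2\le n\le d-2$, $\ \beta\le r-1$ | $\mathcal E\asymp\varepsilon_L$ |
| $m\ge d+3$ | none | $\mathcal E\gtrsim\varepsilon_L+N^{-(2r-1)/d}$ |
| $m\ge(d+2)(d+5)/2$ | $d\ge3$ | $\mathcal E\asymp\varepsilon_L+N^{-(r+1)/d}$ |

Thus, as far as exponents are concerned, the goal of [1] is attainable in the setting of the first row. For large $d$, one more ambient coordinate puts it out of reach. The lower bounds apply to every method, including the IDM with any out-of-sample extension.

Zhang, Moscovich and Singer [2] give a spectral algorithm for factoring product manifolds. Rates governed by the dimension of the feature have been obtained when the feature factors through the nearest point projection onto a submanifold [3], so that its fibers are flat; see also [4]. Semi-supervised regression on a general unknown manifold has rates governed by $d$ [5]. The closest lower bounds concern the estimation of the manifold [6] and of its geodesic distances [7, 8], where the exponent is $r/d$. Those arguments also hide deformations between sample points, but the deformations may change the metric. Ours must preserve the product metric and every training label, and must remain ambiguous after the new point has been seen.

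In Section 2 we define the model and recall the geometry we need. In Section 3 we construct the deformations and prove the lower bounds. In Section 4 we prove the upper bounds. We end with the cases that remain open.

## 2. Background

### 2.1. Features on Product Manifolds

Fix integers $1\le n<d$, $m\ge d+2$, $r\ge3$, $k\ge n+1$, and real numbers $\beta\ge1$, $\Lambda\ge1$, $\sigma\ge0$, $0<\eta<1$. Constants $c,C>0$ may depend on all of these. Manifolds and embeddings are $C^\infty$, but only $r$ derivatives are controlled. We write $C^\beta$ for the Hölder space, with Lipschitz derivatives of order $\beta-1$ when $\beta$ is an integer. An unmarked norm $\|\cdot\|$ is an $L^2$ norm.

Call a closed connected $d$-dimensional submanifold $\mathcal M\subset B(0,\Lambda)\subset\mathbb R^m$ *regular* if its reach is at least $1/\Lambda$ and the following holds. For each $x\in\mathcal M$ there is a map $\psi_x$ from the ball of radius $1/\Lambda$ in $T_x\mathcal M$ to the normal space, with $\|\psi_x\|_{C^r}\le\Lambda$, whose graph $\{x+u+\psi_x(u)\}$ lies in $\mathcal M$ and contains $\mathcal M\cap B(x,1/\Lambda)$. This is essentially the class used in [6]. All embeddings in a small $C^r$ neighborhood of a given embedding have regular images for a common $\Lambda$.

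A *model* consists of three objects.

1. A regular manifold $\mathcal M$ isometric to a product $\mathcal N\times\mathcal P$ with $\dim\mathcal N=n$. We write $\pi:\mathcal M\to\mathcal N$ for the projection.
2. A probability measure $\mu=p\,dV$ on $\mathcal M$, where $1/\Lambda\le p\le\Lambda$ and $p$ is $\Lambda$-Lipschitz.
3. A feature $\mathcal H=G\circ\Phi$, where $\|G\|_{C^\beta(\mathbb R^k)}\le\Lambda$ and $\Phi=(\phi_1\circ\pi,\dots,\phi_k\circ\pi)$. Here the $\phi_j$ are eigenfunctions of $-\Delta_{\mathcal N}$ with eigenvalues at most $\Lambda$, and $|\phi_j|\le1$.

The third condition expresses the feature in diffusion coordinates of $\mathcal N$, as in [1]. Every $C^\beta$ function on $\mathcal N$ has this form for some $k$ and $\Lambda$, because finitely many eigenfunctions embed $\mathcal N$ [9]. Vector-valued features can be treated one coordinate at a time.

Let $x_0,\dots,x_N$ be independent with law $\mu$. An estimator $\hat{\mathcal H}$ is built from $x_1,\dots,x_N$ and the labels $y_i=\mathcal H(x_i)+\sigma g_i$ for $1\le i\le L\le N$, where the $g_i$ are independent standard Gaussians. The *minimax error* is

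$$
\mathcal E=\inf\Big\{t:\ \text{some estimator has }\ \mathbb P\big(|\hat{\mathcal H}(x_0)-\mathcal H(x_0)|>t\big)\le\eta\ \text{ for every model}\Big\}.
$$

We will use some standard estimates, which are uniform over regular manifolds. The graph charts give

$$
ct^d\le\mu(B(x,t))=p(x)\omega_dt^d+O(t^{d+1}),\qquad x\in\mathcal M,\quad t\le2\Lambda, \tag{1}
$$

where $\omega_d$ is the volume of the unit ball. They also bound the volume, the intrinsic diameter, and the $C^1$ norm of the second fundamental form $\mathrm{II}$. If $(\lambda_j,\varphi_j)$ are the orthonormal eigenpairs of $-\Delta$, then

$$
\|f\|_{H^2}\le C(\|\Delta f\|+\|f\|),\qquad \|\varphi_j\|_{C^{r-1}}\le C\ \ (\lambda_j\le2\Lambda),\qquad \sum_{\lambda_j\le s}\varphi_j(x)^2\le Cs^{d/2}\ \ (s\ge1). \tag{2}
$$

The first two are interior elliptic estimates in the charts [10]. The third follows from the heat kernel bound $Ct^{-d/2}$ for $t\le1$, which is a consequence of Nash's inequality.

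Finally, the Gauss equation bounds the curvature of $\mathcal M$, and hence that of its factor $\mathcal N$. By the Bishop–Gromov inequality,

$$
\mathcal N\text{ is covered by }C\ell^{-n}\text{ balls of radius }\ell,\qquad 0<\ell\le1. \tag{3}
$$

### 2.2. Rigidity and Flexibility of Isometric Embeddings

Call an embedding *locally convex* at a point if $\langle\mathrm{II},e\rangle$ is definite there for some normal vector $e$. Every closed submanifold is locally convex at a point farthest from the origin. A submanifold of a sphere is locally convex everywhere.

A hypersurface has positive sectional curvature at such a point, whereas the mixed curvatures of a product vanish. A closed product therefore has codimension at least two. In that codimension we have the following result.

**Theorem 2.1** (Moore [11]). *Let $\mathcal N$ and $\mathcal P$ be closed connected Riemannian manifolds of dimensions $n\ge2$ and $d-n\ge2$. Every isometric immersion of $\mathcal N\times\mathcal P$ in $\mathbb R^{d+2}$ has the form $(y,z)\mapsto\iota_1(y)+\iota_2(z)$, where $\iota_1$ and $\iota_2$ are isometric immersions into an $(n+1)$-dimensional subspace $V$ and into $V^\perp$, respectively.*

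At the other extreme, an embedding $\iota$ is *free* at a point if the vectors $\partial_i\iota$ and $\partial_{ij}\iota$, $i\le j$, are linearly independent there. Nash [12] showed that small changes in the metric of a free embedding can be realized by small changes of the embedding. Günther [13] reduced the proof to a contraction argument. We will repeat his argument in Section 3.2, because we need to know how it depends on the size of the patch.

## 3. Sliding Deformations and Lower Bounds

Let $\iota_0:\mathcal X\to\mathbb R^m$ be an isometric embedding of a closed Riemannian $d$-manifold, with image in a linear subspace $V$. Identify a neighborhood of a point $\xi_*$ with a neighborhood of $0\in\mathbb R^d$. In this section constants may also depend on $\iota_0$, on the feature, and on a tolerance $\tau>0$.

We say that $\iota_0$ *slides with exponent* $q>1$ at $\xi_*$ if for every $\tau>0$ there are $c,\kappa\in(0,1)$ with the following property. For all small $h$ and all $|u_0|\le\kappa$, there are a ball $Z\subset V$ of radius $ch^q$ and isometric embeddings $\iota_z$, continuous in $z\in Z$, such that

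$$
\operatorname{supp}(\iota_z-\iota_0)\subset B(u_0,h),\qquad \iota_z=\iota_0+z\ \text{ on }B(u_0,\kappa h),\qquad \|\iota_z-\iota_0\|_{C^r}\le\tau. \tag{4}
$$

We call the open ball $B(u_0,h)$ the *patch* and $B(u_0,\kappa h)$ its *core*. The ball $Z$ need not be centered at the origin.

**Theorem 3.1.** *Suppose that $\iota_0$ slides with exponent $q$ at $\xi_*$. Let $F$ be a smooth function on $\mathcal X$ with $dF(\xi_*)\ne0$, and let $\xi_0,\dots,\xi_N$ be independent and uniform on $\mathcal X$. For every $\tau>0$ there is $c>0$ such that the following holds for all large $N$. For any possibly randomized estimator $T$, computed from $\iota(\xi_0)$ and the pairs $(\xi_i,\iota(\xi_i))_{i=1}^N$, there is an isometric embedding $\iota$ with $\|\iota-\iota_0\|_{C^r}\le\tau$ and*

$$
\mathbb P\big(|T-F(\xi_0)|\ge cN^{-q/d}\big)\ge c.
$$

*Proof.* We may assume that $\tau$ is small and that $\partial_1F\ge c$ near $0$. Put $h=N^{-1/d}$ and choose at least $cN$ disjoint patches $B(u_\nu,h)$ near $0$. Draw $z_\nu$ independently and uniformly from the corresponding balls $Z_\nu$, and perform all the deformations at once. The result $\iota$ is isometric and within $\tau$ of $\iota_0$ in $C^r$, so it is an embedding. It suffices to prove the bound for this random $\iota$.

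Fix $\nu$. With probability at least $(1-Ch^d)^N\ge c$, patch $\nu$ contains none of $\xi_1,\dots,\xi_N$. Condition on such a sample, on the other $z_{\nu'}$, and on the randomness of the estimator. The training data then do not depend on $z=z_\nu$. If $\xi_0=u$ lies in the core, we have $T=T_0(\iota_0(u)+z)$ for a fixed function $T_0$.

Let $A=B(u_\nu,\kappa h/2)\times Z'$, where $Z'$ is concentric with $Z_\nu$ and has half its radius. For a small constant $\theta>0$ define

$$
u'=u+(\theta h^q,0,\dots,0),\qquad z'=z+\iota_0(u)-\iota_0(u').
$$

The map $(u,z)\mapsto(u',z')$ sends $A$ injectively into $B(u_\nu,\kappa h)\times Z_\nu$. It preserves Lebesgue measure on $\mathbb R^d\times V$, and it preserves the observed point $\iota_0(u)+z$. It changes $F(u)$ by at least $ch^q$.

Hence $T_0$ has error at least $ch^q/2$ at one of the two pairs. The set of pairs with such an error therefore has measure at least $|A|/2$, and conditional probability at least $ch^d$. The events that $\xi_0$ lies in the different cores are disjoint, so summing over $\nu$ completes the proof. ∎

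Notice that the estimator knows $\mathcal X$, $F$, and the intrinsic position of every training point. The argument for a single patch applies even if the whole complement of the patch is observed. Sampling the same feature values elsewhere on the manifold therefore does not remove the uncertainty.

### 3.1. Sliding with One Spare Dimension

A flat sheet can be corrugated without stretching, which shortens it in one direction. Near a locally convex point, a hyperplane cuts off a small cap, so a corrugation along that hyperplane moves only the cap. We use several nested corrugations with slightly different directions.

**Theorem 3.2.** *If the image of $\iota_0$ lies in a hyperplane $V\subset\mathbb R^m$, then $\iota_0$ slides with exponent $2r-1$ at every point where it is locally convex.*

*Proof.* Let $e_m$ be a unit vector orthogonal to $V$. Local convexity is an open condition, and $\mathrm{II}$ takes values in $V$. So for each $u_0$ near $0$ there is a unit normal $e_1\in V$ at $u_0$ such that

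$$
c_1|u-u_0|^2\le\langle\iota_0(u_0)-\iota_0(u),e_1\rangle\le C_1|u-u_0|^2
$$

on a neighborhood of $u_0$ of fixed size. Complete $e_1$ to an orthonormal basis $e_1,e_2',\dots,e_{m-1}'$ of $V$ and set

$$
e_j=\frac{e_1+\theta he_j'}{\sqrt{1+\theta^2h^2}}\quad(2\le j<m),\qquad t_j(u)=\langle\iota_0(u_0)-\iota_0(u),e_j\rangle\quad(1\le j<m).
$$

Put $s=c_1h^2/(4m)$. For a small constant $\theta>0$ we have $|t_j-t_1|\le s/2$ on the patch. Consider the bands $\{3js<t_j<(3j+1)s\}$ in the patch. On band $j$,

$$
(3j-\tfrac12)s<t_1<(3j+\tfrac32)s.
$$

The bands are thus disjoint, and they stay away from the boundary of the patch, where $t_1\ge4ms$. If $\kappa$ is small, then $t_j<3s$ on the core for every $j$.

Fix a nonzero $\chi\in C_c^\infty(0,1)$. For amplitudes $0\le b_j\le b$, where $b\le1$ is a constant, define

$$
\gamma_j(t)=b_jh^r\chi(t/s-3j),\qquad \alpha_j(t)=-\int_t^\infty\Big(1-\sqrt{1-\gamma_j'(t')^2}\Big)\,dt'.
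$$

This makes sense for small $h$, because $\gamma_j'=O(h^{r-2})$. On the patch put

$$
\iota=\iota_0+\sum_{j=1}^{m-1}\big(\alpha_j(t_j)\,e_j+\gamma_j(t_j)\,e_m\big).
$$

The sum vanishes near the boundary of the patch, and we set $\iota=\iota_0$ elsewhere.

The $j$-th summand is locally constant outside band $j$. On that band, $d\iota_0\cdot e_j=-dt_j$ and $d\iota_0\cdot e_m=0$, so

$$
d\iota\cdot d\iota=d\iota_0\cdot d\iota_0+\big((1-\alpha_j')^2+\gamma_j'^2-1\big)\,dt_j^2=d\iota_0\cdot d\iota_0.
$$

Thus $\iota$ is exactly isometric.

Since $|dt_j|\le Ch$ on the patch, the derivatives of $t_j/s$ of order $i$ are $O(h^{-i})$. As functions of $t/s$, the maps $\gamma_j$ and $\alpha_j$ and their derivatives are $O(bh^r)$ and $O(b^2h^{2r-2})$, respectively. Hence $\|\iota-\iota_0\|_{C^r}\le Cb$. We fix $b$ so small that this is at most $\tau$ and $\iota$ is an embedding.

On the core, $\iota=\iota_0-\sum_ja_je_j$, where

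$$
a_j=\int_{\mathbb R}\Big(1-\sqrt{1-\gamma_j'^2}\Big)\ge\frac{b_j^2h^{2r}}{2s}\int\chi'^2.
$$

The number $a_j$ increases continuously and strictly from zero with $b_j$. The $a_j$ can therefore be prescribed independently in $[0,ch^{2r-2}]$. The matrix with columns $e_1,\dots,e_{m-1}$ has smallest singular value at least $ch$. The resulting translations thus contain a ball in $V$ of radius $ch^{2r-1}$. ∎

### 3.2. Sliding a Free Embedding

A corrugation changes lengths only to second order in its height. For a free embedding, normal displacements change lengths to first order, and the core can move farther.

**Theorem 3.3.** *If $\iota_0$ is free at $\xi_*$, then it slides with exponent $r+1$ at $\xi_*$, with $V=\mathbb R^m$.*

*Proof.* Write $B_t=B(0,t)\subset\mathbb R^d$. Choose $\chi\in C_c^\infty(B_{1/2})$ equal to one on $B_{1/3}$, and $a\in C_c^\infty(B_1\setminus\overline{B}_{1/4})$ equal to one on $\operatorname{supp}d\chi$. For a constant $b\le1$ and $|z|\le bh^{r+1}$, define on $B_2$

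$$
f_0(u)=h^{-1}\iota_0(u_0+hu),\qquad f=f_0+h^{-1}\chi z,\qquad W_{ij}=\partial_if_0\cdot\partial_jf_0-\partial_if\cdot\partial_jf.
$$

Then $W=a^2W$, and each $C^l$ norm of $W$ is $O(bh^r)$. We seek $v$ such that $f+a^2v$ induces the same metric as $f_0$.

The vectors $\partial_if$ and $h^{-1}\partial_{ij}f$ differ from the corresponding derivatives of $\iota_0$ at $u_0+hu$ by $O(h^{r-1})$ in each $C^l$ norm. They are therefore uniformly independent. Multiplying the least-norm right inverse by a cutoff, we obtain a smooth, compactly supported matrix function $J$ such that $v=J(P,Q)$ solves

$$
\partial_if\cdot v=P_i,\qquad\partial_{ij}f\cdot v=Q_{ij}\qquad\text{on }B_1
$$

for all $P$ and all symmetric $Q$. Each $C^l$ norm of $J$ is $O(h^{-1})$.

We now use Günther's identity [13]. Subscripts on $v$ and $a$ denote derivatives. With $\Delta$ the Euclidean Laplacian on $\mathbb R^d$, put

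$$
A_i=(\Delta-1)^{-1}(\Delta v\cdot v_i),\qquad D_{ij}=(\Delta-1)^{-1}\Big(2\sum_lv_{il}\cdot v_{jl}-2\Delta v\cdot v_{ij}-v_i\cdot v_j\Big).
$$

Applying $\Delta-1$ to both sides shows that $v_i\cdot v_j=\partial_iA_j+\partial_jA_i+D_{ij}$. The product rule then gives

$$
\partial_i(a^2v)\cdot\partial_j(a^2v)=\partial_i(a^2P_j)+\partial_j(a^2P_i)+a^2Q_{ij},
$$

where

$$
P_i=a^2A_i+aa_i|v|^2,\qquad Q_{ij}=a^2D_{ij}-4a(a_iA_j+a_jA_i)-2(a_ia_j+aa_{ij})|v|^2.
$$

By the Schauder estimate, $v\mapsto(P(v),Q(v))$ is a bounded quadratic map on $C^{r,1/2}(\mathbb R^d)$. Adding $a^2v$ to $f$ changes the metric by

$$
\partial_i\big(a^2(\partial_jf\cdot v+P_j)\big)+\partial_j\big(a^2(\partial_if\cdot v+P_i)\big)+a^2\big(Q_{ij}-2\partial_{ij}f\cdot v\big).
$$

This equals $W_{ij}$ provided that

$$
v=J\big(-P(v),\tfrac12(Q(v)-W)\big). \tag{5}
$$

At $v=0$ the right side has norm at most $C_0bh^{r-1}$. On the ball of radius $2C_0bh^{r-1}$ in $C^{r,1/2}$, its Lipschitz constant is $O(bh^{r-2})$. For small $h$ it therefore has a unique fixed point in that ball, continuous in $z$.

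This fixed point is smooth. Indeed, translating $a$, $J$ and $W$ by $y\in\mathbb R^d$ gives a family of contractions depending smoothly on $y$. Their fixed points $v(\cdot+y)$ then depend smoothly on $y$.

Finally, let $\iota_z(u_0+hu)=h(f+a^2v)(u)$ on the patch. In the variable $u$ we have $\iota_z-\iota_0=\chi z+ha^2v$, which equals $z$ on $B_{1/4}$. In the original coordinates its $C^r$ norm is at most $Ch^{-r}(bh^{r+1}+bh^r)\le Cb$. Taking $b$ small gives (4). ∎

### 3.3. Examples

Let $\mathcal X=S^n\times S^{d-n}$ be the product of unit spheres, and let $F$ be the first coordinate of $S^n$. This is a coordinate of the quotient map that the IDM is designed to recover. It is also an eigenfunction of $S^n$, so it is an admissible feature for every $\beta$.

The standard embedding of $\mathcal X$ lies in the sphere $|x|^2=2$ of $\mathbb R^{d+2}$. Theorem 3.2 applies to it at every point once $m\ge d+3$. Next consider

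$$
x\mapsto(x,xx^\top)/\sqrt5\ \in\ \mathbb R^{d+2}\oplus\operatorname{Sym}^2\mathbb R^{d+2}=\mathbb R^{(d+2)(d+5)/2}. \tag{6}
$$

This embedding is isometric, because $|d(xx^\top)|^2=4|dx|^2$ on that sphere. It is free, because quadratic polynomials in $x$ realize every 2-jet at every point of $\mathcal X$.

**Corollary 3.4.** *Let $\Lambda$ be sufficiently large and $\eta$ sufficiently small. For all large $N$ and all $1\le L\le N$, we have $\mathcal E\ge c\varepsilon_L$. Moreover,*

$$
\mathcal E\ge cN^{-(2r-1)/d}\quad\text{if }m\ge d+3,\qquad \mathcal E\ge cN^{-(r+1)/d}\quad\text{if }m\ge\tfrac12(d+2)(d+5).
$$

*Proof.* The two displayed bounds follow from Theorems 3.1–3.3 and these examples.

The bound $c\varepsilon_L$ is the usual one for regression [14]. Use the standard embedding with uniform density, and let $\Phi$ consist of the coordinates of $S^n$, padded with constants. Define $\ell$ by $\ell^\beta=\varepsilon_L$, and choose at least $c\ell^{-n}$ points $\theta_\nu\in S^n$ that are $3\ell$-separated. Let

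$$
G(\theta)=\sum_\nu\pm\,\ell^\beta\chi\big((\theta-\theta_\nu)/\ell\big)
$$

with independent random signs. Here $\theta$ consists of the first $n+1$ variables, and $\chi$ is a bump supported in the unit ball and equal to one on the half ball.

With probability at least $c$, the projection of the new point lies in one of the corresponding half balls. If $\sigma=0$, changing that sign leaves the data unchanged with probability at least $c$, since $L\ell^n=1$. If $\sigma>0$, the two laws of the data have Kullback–Leibler divergence at most $CL\ell^{2\beta+n}=C$. In either case every test of the sign errs with probability at least $c$. The error is then at least $\ell^\beta$ with probability at least $c$. ∎

## 4. Matching Upper Bounds

In this section we reduce the problem to choosing from a finite list of candidate features. In codimension two the list comes from Theorem 2.1. In general it is built from the unlabeled points.

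### 4.1. Choosing Among Finitely Many Features

Fix $A\ge1$ and a dimension $D$. Call $S\subset[-A,A]^D$ *thin* if it is covered by $A\ell^{-n}$ balls of radius $\ell$ for every $\ell\le1$. Let $\mathcal G$ be the ball of radius $A$ in $C^\beta(\mathbb R^D)$. We need the entropy bound of Kolmogorov and Tikhomirov [15] in a form that is uniform in $S$.

**Lemma 4.1.** *For $0<\varepsilon\le1$ there is $\mathcal G_\varepsilon\subset\mathcal G$ with $\log|\mathcal G_\varepsilon|\le C\varepsilon^{-n/\beta}$ such that, for every thin $S$ and every $G\in\mathcal G$, some $G'\in\mathcal G_\varepsilon$ satisfies $\sup_S|G-G'|\le C\varepsilon$.*

*Proof.* Let $l\ge0$ be the least integer with $2^{-l\beta}\le\varepsilon$. Encode a pair $(S,G)$ by listing, for $0\le j\le l$, the dyadic cubes of side $2^{-j}$ that meet $S$. For each cube, also record the integer parts of $2^{j(\beta-|\alpha|)}\partial^\alpha G$ at its center, for $|\alpha|<\beta$.

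There are at most $C2^{jn}$ cubes at level $j$. By Taylor's theorem, the integers of a cube determine those of its children up to a bounded error. Each listed cube thus allows boundedly many choices of children and their integers, so there are at most $\exp(C2^{ln})$ codes. Keep one function for each code that occurs. Functions with the same code differ by at most $C2^{-l\beta}$ on the listed cubes of level $l$. ∎

**Lemma 4.2.** *Let $\delta\ge0$. Suppose that for each $0<\varepsilon\le1$ we are given a set $\mathcal F_\varepsilon$ of functions bounded by $A$, independent of $x_0$ and of the labeled data, with*

$$
\log|\mathcal F_\varepsilon|\le A\varepsilon^{-n/\beta},\qquad\min_{f\in\mathcal F_\varepsilon}\|f-\mathcal H\|_{L^2(\mu)}\le A(\varepsilon+\delta).
$$

*For every fixed $\eta'\in(0,1)$, an estimator using these sets and the $L$ labeled points has error at most $C(\varepsilon_L+\delta)$ at $x_0$ with probability at least $1-4\eta'$.*

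*Proof.* Write $t=A(\varepsilon+\delta)$.

If $\sigma=0$, take $\varepsilon=C_0\varepsilon_L$. We may assume $\varepsilon\le1$, since otherwise the zero estimator suffices. For large $C_0$ we then have $L\ge\eta'^{-2}\log(2|\mathcal F_\varepsilon|/\eta')$. Choose $\hat f\in\mathcal F_\varepsilon$ to minimize the fraction of labels with $|f(x_i)-y_i|>t/\sqrt{\eta'}$. For some $f$, the corresponding probability is at most $\eta'$. By Hoeffding's inequality, with probability at least $1-\eta'$ all the fractions are within $\eta'$ of their means. In that case $\mu(|\hat f-\mathcal H|>t/\sqrt{\eta'})\le3\eta'$.

If $\sigma>0$, take $\varepsilon=\varepsilon_L$ and use least squares. The variable $Z_f=(f(x)-y)^2-(\mathcal H(x)-y)^2$ has mean $\|f-\mathcal H\|_{L^2(\mu)}^2$, and $\mathbb E|Z_f|^j\le j!\,C^j\,\mathbb EZ_f$ for $j\ge2$. By Bernstein's inequality [16], with probability at least $1-\eta'$ every empirical mean is within

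$$
\tfrac12\mathbb EZ_f+CL^{-1}\log(2|\mathcal F_\varepsilon|/\eta')
$$

of its expectation. Hence $\|\hat f-\mathcal H\|_{L^2(\mu)}^2\le3t^2+C\varepsilon_L^2$, and Chebyshev's inequality finishes the proof. ∎

### 4.2. Products in Codimension Two

**Theorem 4.3.** *If $m=d+2$, $2\le n\le d-2$ and $\beta\le r-1$, then $\mathcal E\le C\varepsilon_L$.*

*Proof.* The components of $\Phi$ are eigenfunctions of $\mathcal M$. By (2) and a partition of unity in the graph charts, they extend to $\mathbb R^m$ with bounded $C^{r-1}$ norm. So $\mathcal H$ has an extension $\tilde{\mathcal H}$ with bounded $C^\beta$ norm.

Let $P$ be the orthogonal projection onto the subspace $V$ of Theorem 2.1, and fix $x_*\in\mathcal M$. For $x\in\mathcal M$, the point $Px+(I-P)x_*$ lies in $\mathcal M$ and has the same projection to $\mathcal N$ as $x$. Therefore

$$
\mathcal H(x)=G_1(Px),\qquad\text{where }G_1(z)=\tilde{\mathcal H}(z+(I-P)x_*).
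$$

The set $P\mathcal M=\iota_1(\mathcal N)$ is thin by (3). Let $\mathcal F_\varepsilon$ consist of the functions $G'\circ P'$, where $G'$ ranges over the set from Lemma 4.1 with $D=m$, and $P'$ ranges over an $\varepsilon$-net of orthogonal projections. The functions $G'$ are uniformly Lipschitz, so some candidate is within $C\varepsilon$ of $\mathcal H$ on $\mathcal M$. Lemma 4.2 applies with $\delta=0$. ∎

### 4.3. Products in Arbitrary Codimension

Put $h=N^{-1/d}$. Let $\delta_N=h^{r+1}$ for $d\ge3$, and $\delta_N=h^{r+1}\sqrt{\log N}$ for $d=2$.

**Theorem 4.4.** *For every $m$, all large $N$ and all $1\le L\le N$, we have $\mathcal E\le C(\varepsilon_L+\delta_N)$.*

The manifold itself can only be located to within order $h^r$ [6], so we must gain one power of $h$. We first fit a manifold to part of the data. We then estimate the residual displacement in a weak norm from fresh points, which is Bakhvalov's device for randomized integration [17]. This is enough to correct the eigenfunctions. Chaubet and Divol [18] use a similar weak-norm stability for an unknown density on a known manifold.

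Let $N'=\lfloor N/4\rfloor$. Reserve the first $\min(L,N')$ labeled points, and take three further disjoint batches of $N'$ points each. Fix a sequence of regular manifolds that is dense among all regular manifolds in the Hausdorff distance. Let $\hat{\mathcal M}$ be the first one that passes within $h^r$ of every point of the first batch. Let $\Pi$ be the nearest point projection onto $\hat{\mathcal M}$, extended by a constant outside its tubular neighborhood.

To avoid a logarithm we measure the gaps in the data locally, in the spirit of [19]. For a small constant $\kappa$ and $x\in\mathcal M$, let $\rho(x)$ be the least $t\in\{h,2h,4h,\dots\}$ such that every point of $\mathcal M\cap B(x,2t)$ is within $\kappa t$ of the first batch. By (1) and a covering by boundedly many balls, $\mathbb P(\rho(x)>t)\le Ce^{-cNt^d}$. Hence

$$
\mathbb E\,\rho(x)^{2r+2}\le Ch^{2r+2}. \tag{7}
$$

Let $\Omega$ be the event that the first batch is $\kappa h^{1/2}/2$-dense in $\mathcal M$. Its probability tends to one uniformly over models, and on $\Omega$ we have $h\le\rho\le h^{1/2}$. In the next three lemmas, $N$ is large and we condition on a first batch in $\Omega$.

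**Lemma 4.5.** *The map $\Pi:\mathcal M\to\hat{\mathcal M}$ is a diffeomorphism. Write its inverse as $y\mapsto y+w(y)$, and use it to regard $\rho$ as a function on $\hat{\mathcal M}$. Then $w$ is normal to $\hat{\mathcal M}$, and $|w|\le C\rho^r$, $|dw|\le C\rho^{r-1}$.*

*Proof.* Every point of $\mathcal M$ is within $2h^{1/2}$ of $\hat{\mathcal M}$. Let $y=\Pi x$, and let $v\in T_x\mathcal M$ be a unit vector. The point $x+h^{1/4}v$ is within $Ch^{1/2}$ of $\mathcal M$, hence of $\hat{\mathcal M}$, hence of $y+T_y\hat{\mathcal M}$. The two tangent spaces thus make an angle $O(h^{1/4})$, and $\Pi$ is a local diffeomorphism.

It is injective, since a chord between two points with the same image would be normal to $\hat{\mathcal M}$ and nearly tangent to $\mathcal M$. It is surjective by connectedness. Also, on a neighborhood of $x$ of fixed size, $\hat{\mathcal M}$ is the graph over $T_x\mathcal M$ of a map $\hat\psi$ with $\|\hat\psi\|_{C^r}\le C$.

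Write $\rho=\rho(x)$, and let $Q$ be the Taylor polynomial of degree $r-1$ of $\hat\psi-\psi_x$ at $0$. Each point of the ball $B_\rho\subset T_x\mathcal M$ is within $\kappa\rho$ of the coordinate of a sample point. At these coordinates $|\hat\psi-\psi_x|\le Ch^r$, so $|Q|\le C\rho^r$ there. By equivalence of norms on polynomials,

$$
\sup_{B_\rho}|Q|\le C\rho^r+\kappa\rho\sup_{B_{2\rho}}|dQ|\le C\rho^r+C'\kappa\sup_{B_\rho}|Q|,
$$

where $C'$ depends only on $d$ and $r$. Choosing $\kappa\le1/(2C')$ gives $|\hat\psi(0)|\le C\rho^r$ and $|d\hat\psi(0)|\le C\rho^{r-1}$.

Thus $|w(y)|\le C\rho^r$, and the angle between $T_x\mathcal M$ and $T_y\hat{\mathcal M}$ is $O(\rho^{r-1})$. The tangential part of $dw$ is $O(|w|)$ by the Weingarten formula. Its normal part is $O(\rho^{r-1})$, because $v+dw(v)$ is tangent to $\mathcal M$ for every $v\in T_y\hat{\mathcal M}$. ∎

From now on, norms, gradients, $\Delta$, $\mathrm{II}$ and the eigenpairs $(\lambda_j,\varphi_j)$ refer to $\hat{\mathcal M}$. For $\mathbb R^m$-valued $f$, put $\|f\|_{-1}^2=\sum_j(1+\lambda_j)^{-1}|\int f\varphi_j|^2$. This norm is dual to the $H^1$ norm. Let $R(x)$ be the distance from $x$ to the third batch, and define

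$$
\hat w=\sum_{\lambda_j\le h^{-2}}\hat w_j\varphi_j,\qquad\hat w_j=\omega_d\sum_{x_i\text{ in the second batch}}R(x_i)^d\,(x_i-\Pi x_i)\,\varphi_j(\Pi x_i). \tag{8}
$$

The weights $R(x_i)^d$ compensate for the unknown density.

**Lemma 4.6.** *We have $\mathbb E\|\hat w-w\|_{-1}^2\le C\|\rho^{r+1}\|^2$ for $d\ge3$. For $d=2$ the same bound holds with an additional factor $\log N$.*

*Proof.* We begin with the bias. By (1), $\mathbb P(R(x)>t)\le e^{-cNt^d}$. The function $t\mapsto\mu(B(x,t))$ is continuous for $t\le c$. Outside an exponentially unlikely event, $\mu(B(x,R(x)))$ can therefore be identified with the minimum of $N'$ independent uniform variables. Its mean is $1/(N'+1)+O(e^{-cN})$, and (1) gives

$$
\omega_dN'p(x)\,\mathbb ER(x)^d=1+O(h).
$$

The Jacobian of $\Pi|_{\mathcal M}$ is $1+O(\rho^{r-1})$. Hence $\mathbb E\hat w_j=\int(1+\vartheta)w\varphi_j$, where $|\vartheta|\le C\rho$ and $\vartheta$ does not depend on $j$. Using Bessel's inequality for the retained coefficients and $\lambda_j>h^{-2}$ for the others, we find

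$$
\|\mathbb E\hat w-w\|_{-1}^2\le\|\vartheta w\|^2+h^2\|w\|^2\le C\|\rho^{r+1}\|^2.
$$

For the variance, write $f(x)=(x-\Pi x)\varphi_j(\Pi x)$. The variance of $\hat w_j$ given the third batch has expectation at most $CN^{-1}\int|f|^2d\mu$. Its conditional mean is $I=\omega_dN'\int R^df\,d\mu$.

Let $R_2(x)$ be the distance to the second nearest point of the third batch. Deleting a point of that batch changes $R(x)$ only where it was the nearest point, and there $R$ becomes $R_2$. Two points $x,x'$ with the same nearest point satisfy $|x-x'|\le R(x)+R(x')$. The Efron–Stein inequality [16] therefore gives

$$
\operatorname{Var}I\le CN^2\iint|f(x)||f(x')|\;\mathbb E\big[R_2(x)^dR_2(x')^d\,\mathbf 1_{\{|x-x'|\le R(x)+R(x')\}}\big]\,d\mu(x)\,d\mu(x').
$$

By (1), $\mathbb ER_2^{4d}\le CN^{-4}$. Hölder's inequality then bounds the expectation above by $CN^{-2}e^{-cN|x-x'|^d}$. The exponential has integral at most $C/N$ in either variable, so $\operatorname{Var}I\le CN^{-1}\int|f|^2d\mu$.

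We conclude that $\operatorname{Var}\hat w_j\le Ch^d\int|w|^2\varphi_j^2$. Summing the last estimate in (2) over dyadic ranges gives

$$
\sum_{\lambda_j\le h^{-2}}\frac{\varphi_j(y)^2}{1+\lambda_j}\le\begin{cases}Ch^{2-d},&d\ge3,\\ C\log N,&d=2.\end{cases}
$$

Since $h^2\|w\|^2\le C\|\rho^{r+1}\|^2$, the lemma follows. ∎

Let $U$ be the span of the $\varphi_j$ with $\lambda_j\le2\Lambda$. Its dimension is bounded by (2). For $0\le\lambda\le\Lambda$ define

$$
a_\lambda(u,\zeta)=\int(\nabla u\cdot\nabla\zeta-\lambda u\zeta),\qquad b_\lambda(f;u,\zeta)=\int\big\langle f,\;2\,\mathrm{II}(\nabla u,\nabla\zeta)-(\nabla u\cdot\nabla\zeta-\lambda u\zeta)\operatorname{tr}\mathrm{II}\big\rangle.
$$

On $U^\perp\cap H^1$ we have $a_\lambda(\zeta,\zeta)\ge\frac13\|\zeta\|_{H^1}^2$. For $u\in U$ and $f\in L^2$ there is therefore a unique $v_\lambda(f,u)\in U^\perp\cap H^1$ with

$$
a_\lambda(v_\lambda(f,u),\zeta)=-b_\lambda(f;u,\zeta)\qquad\text{for all }\zeta\in U^\perp\cap H^1. \tag{9}
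$$

This is the first-order correction caused by a displacement $f$. Notice that no spectral gap is needed.

**Lemma 4.7.** *For $u\in U$ and $\lambda,\lambda'\in[0,\Lambda]$,*

$$
\|v_\lambda(f,u)\|\le C\|f\|_{-1}\|u\|,\qquad\|v_\lambda(f,u)-v_{\lambda'}(f,u)\|\le C|\lambda-\lambda'|\,\|f\|_{-1}\|u\|. \tag{10}
$$

*Let $\phi$ be an eigenfunction of $\mathcal M$ with eigenvalue $\lambda\le\Lambda$ and $|\phi|\le1$. Let $\varphi(y)=\phi(y+w(y))$, and let $u$ be the orthogonal projection of $\varphi$ onto $U$. Then*

$$
\|\varphi-u-v_\lambda(\hat w,u)\|\le C\big(\|\rho^{r+1}\|+\|\hat w-w\|_{-1}\big). \tag{11}
$$

*Proof.* Write $v_\lambda=v_\lambda(f,u)$, and let $\zeta\in U^\perp$ solve $(-\Delta-\lambda)\zeta=v_\lambda$. By (2), $\|\zeta\|_{H^2}\le C\|v_\lambda\|$ and $\|u\|_{C^2}\le C\|u\|$. Since $\mathrm{II}$ is bounded in $C^1$, the vector paired with $f$ in $b_\lambda(f;u,\zeta)$ has $H^1$ norm at most $C\|u\|\|v_\lambda\|$. The identity $\|v_\lambda\|^2=-b_\lambda(f;u,\zeta)$ gives the first bound in (10). The second follows by testing

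$$
a_\lambda(v_\lambda-v_{\lambda'},\zeta)=(\lambda-\lambda')\int\big(v_{\lambda'}-\langle f,\operatorname{tr}\mathrm{II}\rangle u\big)\zeta
$$

with $\zeta=v_\lambda-v_{\lambda'}$.

The metric of $\mathcal M$, pulled back to $\hat{\mathcal M}$, is

$$
g=\hat g-2\langle\mathrm{II},w\rangle+dw\cdot dw.
$$

Because $r\ge3$, we have $|w|^2+|dw|^2\le C\rho^{2r-2}\le C\rho^{r+1}$. Expand the inverse metric and the volume form in the weak eigenvalue equation. Since $\|\varphi\|_{C^1}\le C$, this gives

$$
a_\lambda(\varphi,\zeta)+b_\lambda(w;\varphi,\zeta)=e(\zeta),\qquad|e(\zeta)|\le C\|\rho^{r+1}\|\,\|\zeta\|_{H^1}.
$$

Put $v=\varphi-u$. Testing with $\zeta=v$ gives $\|v\|_{H^1}\le C\|\rho^r\|$. Subtracting (9) gives

$$
a_\lambda(v-v_\lambda(w,u),\zeta)=e(\zeta)-b_\lambda(w;v,\zeta),\qquad\zeta\in U^\perp\cap H^1.
$$

Now $\|w\|_\infty\le Ch^{r/2}\le Ch$ and $h\le\rho$, so

$$
\|v-v_\lambda(w,u)\|_{H^1}\le C\|\rho^{r+1}\|+Ch\|\rho^r\|\le C\|\rho^{r+1}\|.
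$$

Applying (10) with $f=\hat w-w$ proves (11). ∎

*Proof of Theorem 4.4.* By (7), Lemma 4.6 and Markov's inequality, with probability at least $1-\eta/2$ the event $\Omega$ holds and the right side of (11) is at most $C\delta_N$. On this event $\|\hat w\|_{-1}\le1$ for large $N$.

The projections $u$ in Lemma 4.7 satisfy $\|u\|\le C$. Take an $\varepsilon$-net of the pairs $(u,\lambda)\in U\times[0,\Lambda]$ with this bound, and let $\mathcal S_\varepsilon$ be the set of corresponding functions $(u+v_\lambda(\hat w,u))\circ\Pi$. It has at most $(C/\varepsilon)^C$ elements. By (10) and (11), each component of $\Phi$ is within $C(\varepsilon+\delta_N)$ of $\mathcal S_\varepsilon$ in $L^2(\mu)$.

The set $\Phi(\mathcal M)$ is thin by (2) and (3). With $\mathcal G_\varepsilon$ from Lemma 4.1 for $D=k$, let

$$
\mathcal F_\varepsilon=\{G'(s_1,\dots,s_k):\ G'\in\mathcal G_\varepsilon,\ s_1,\dots,s_k\in\mathcal S_\varepsilon\}.
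$$

Then $\log|\mathcal F_\varepsilon|\le C\varepsilon^{-n/\beta}$. The inequality

$$
|G'(s)-G(\Phi)|\le C|s-\Phi|+\sup_{\Phi(\mathcal M)}|G'-G|
$$

shows that some member is within $C(\varepsilon+\delta_N)$ of $\mathcal H$ in $L^2(\mu)$. Apply Lemma 4.2 to the reserved labeled points with $\eta'=\eta/8$. ∎

### 4.4. The Optimal Rates

Combining Corollary 3.4 with Theorems 4.3 and 4.4 gives the main result.

**Corollary 4.8.** *In the model of Section 2.1, let $\Lambda$ be sufficiently large and $\eta$ sufficiently small. The following hold for all large $N$ and all $1\le L\le N$.*

1. *If $m=d+2$, $2\le n\le d-2$ and $\beta\le r-1$, then $\mathcal E\asymp\varepsilon_L$.*
2. *If $m\ge d+3$, then $c(\varepsilon_L+N^{-(2r-1)/d})\le\mathcal E\le C(\varepsilon_L+\delta_N)$.*
3. *If $m\ge(d+2)(d+5)/2$ and $d\ge3$, then $\mathcal E\asymp\varepsilon_L+N^{-(r+1)/d}$. For $d=2$ the same holds, except that the second term of the upper bound has an additional factor $\sqrt{\log N}$.*

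In the third case, take $d\ge3$ and label every point. The rate of the feature manifold is then attainable exactly when $d\le(r+1)n/\beta$ for exact labels, and exactly when $d\le(r+1)(2+n/\beta)$ for noisy labels.

For a concrete comparison, take $n=2$, $d=20$, $r=3$, $\beta=2$ and $N$ exact labels. The minimax error is of order $N^{-1}$ in $\mathbb R^{22}$. It is at least of order $N^{-1/4}$ in $\mathbb R^{23}$, and it is of order $N^{-1/5}$ in $\mathbb R^{275}$.

## 5. Conclusion

The intrinsic product structure on which the IDM relies does not by itself make the data requirements depend only on the feature. In codimension two, with both factors of dimension at least two, the embedding splits and the feature is a function of a linear projection. One more coordinate lets the manifold slide inside the gaps of the sample. In high codimension and for $d\ge3$, this sliding accounts, up to constants, for the entire cost of not knowing the projection.

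Several questions are left open. First, for $d+3\le m<(d+2)(d+5)/2$ we have only placed the additional term between $N^{-(2r-1)/d}$ and $\delta_N$. Second, we have not treated circle factors or $\beta>r-1$ sharply in codimension two, and a factor $\sqrt{\log N}$ remains for surfaces. Third, our upper bounds assume a closed Riemannian product and data lying exactly on it. Finally, the estimators of Section 4 search very large sets and are not practical. We do not know whether the IDM, or any efficient algorithm, attains these rates.

## References

[1] T. Berry and J. Harlim. Iterated diffusion maps for feature identification. *Appl. Comput. Harmon. Anal.* 45 (2018), 84–119. arXiv:1509.07707.

[2] S. Zhang, A. Moscovich and A. Singer. Product manifold learning. *AISTATS*, 2021. arXiv:2010.09908.

[3] A. Kokot, A. Hemmady, V. Thiyageswaran and M. Meilă. Local EGOP for continuous index learning. arXiv:2601.07061.

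[4] Y. Wu and M. Maggioni. The manifold-index model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.

[5] A. Moscovich, A. Jaffe and B. Nadler. Minimax-optimal semi-supervised regression on unknown manifolds. *AISTATS*, 2017. arXiv:1611.02221.

[6] E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47 (2019), 177–204.

[7] E. Arias-Castro and P. A. Chau. Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.

[8] E. Aamari, C. Berenfeld and C. Levrard. Optimal reach estimation and metric learning. *Ann. Statist.* 51 (2023), 1086–1108.

[9] J. W. Portegies. Embeddings of Riemannian manifolds with heat kernels and eigenfunctions. *Comm. Pure Appl. Math.* 69 (2016), 478–518.

[10] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, 1983.

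[11] J. D. Moore. Isometric immersions of Riemannian products. *J. Differential Geom.* 5 (1971), 159–168.

[12] J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.* 63 (1956), 20–63.

[13] M. Günther. Isometric embeddings of Riemannian manifolds. *Proc. International Congress of Mathematicians (Kyoto, 1990)*, 1137–1143.

[14] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14 (1959), no. 2, 3–86.

[16] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[17] N. S. Bakhvalov. On the approximate calculation of multiple integrals (1959). English translation, *J. Complexity* 31 (2015), 502–516.

[18] Y. Chaubet and V. Divol. Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694.

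[19] D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.* 44 (2024), 1346–1371.
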